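# A SHORT PROOF OF COMPUTABLE CONVERGENCE RATES FOR MARKOV CHAINS UNDER DRIFT, MINORIZATION AND STRONG APERIODICITY

Claude

*Autonomous unpublished manuscript*

We give a short proof of Baxendale's explicit bound on the convergence of a Markov chain satisfying one-step minorization, geometric drift and strong aperiodicity conditions. The proof gives a strictly better rate and a prefactor no larger than his. Its main step is to multiply a generating function by a linear factor so that the product has positive real part on a disc of radius greater than one. It uses no split chain, stopping time or earlier ergodic theorem, and it treats atomic and nonatomic small sets together. Under the same conditions we also recover Baxendale's sharper rates for reversible chains and for reversible positive chains.

**1. Introduction.** Let $P$ be the transition kernel of a Markov chain on a measurable space $(S,\mathcal B)$. We write $Pg(x)=\int g(y)P(x,dy)$ and $\mu(g)=\int g\,d\mu$. Our standing assumptions are those of Baxendale [1].

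(A1) *Minorization condition.* For some set $C\in\mathcal B$, constant $\tilde\beta>0$ and probability measure $\nu$, we have $P(x,\cdot)\ge\tilde\beta\nu$ whenever $x\in C$.

(A2) *Drift condition.* For some measurable $V:S\to[1,\infty)$ and constants $0<\lambda<1$ and $K<\infty$, we have $PV\le\lambda V$ off $C$ and $PV\le K$ on $C$.

(A3) *Strong aperiodicity condition.* For some constant $\beta>0$, we have $\tilde\beta\nu(C)\ge\beta$.

The following is the main theorem of [1], with improved constants.

THEOREM 1.1. *Under* (A1)–(A3), *the chain has exactly one stationary probability measure $\pi$, and $\pi(V)<\infty$. There is an explicit $\rho=\rho(\beta,\tilde\beta,\lambda,K)<1$ and, for each $\gamma\in(\rho,1)$, an explicit $M=M(\gamma,\beta,\tilde\beta,\lambda,K)<\infty$ such that*

$$|P^ng(x)-\pi(g)|\le MV(x)\gamma^n \tag{1}$$

*for all $x\in S$, $n\ge0$ and measurable $g$ with $|g|\le V$. The constants are those of Section* 2.1.

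Section 6.1 checks that this implies (1) with the constants stated in [1], for all values of the parameters.

Earlier proofs of such bounds follow two main routes. The *renewal* route of Meyn and Tweedie [12] and Baxendale [1] creates an atom by splitting the chain, and then estimates the excursions from that atom. In [1] these estimates are combined with a quantitative form of Kendall's renewal theorem [9], and the qualitative ergodic theorem is quoted from [11, 12]. Bednorz [2] sharpened the renewal estimate, and DuPre [4] obtained one by coupling. Both retain the split chain.

The *coupling* route of Rosenthal [16] is shorter, especially in the contraction form due to Hairer and Mattingly [5]. However, it needs minorization on a sufficiently large sublevel set of $V$, which (A1)–(A3) do not provide for $P$ itself.

Our estimates also give the two refinements in [1] for reversible chains.

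THEOREM 1.2. *Suppose that* (A1)–(A3) *hold and that $P$ is self-adjoint on $L^2(\pi)$. Then* (1) *holds with the constants of Section* 2.2.

THEOREM 1.3. *Suppose that* (A1)–(A3) *hold and that $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$. Then* (1) *holds with the constants of Section* 2.3.

Here is the idea of the proof of Theorem 1.1. By (A1), $P$ is the sum of a rank-one kernel and a nonnegative kernel $Q$. By (A2), the powers of $Q$ decay geometrically. The generating function of $P^n$ can be written in terms of that of $Q^n$, with the scalar denominator $(1-z)c(z)$, where $c(z)=\sum_n\nu(Q^n1)z^n$. The difficulty is to keep $c$ away from zero on a disc $|z|\le r$ with $r>1$. We show that, for an explicit $\varepsilon>0$,

$$\Re\,[(1+\varepsilon-z)c(z)]\quad\text{attains its minimum over } |z|\le r \text{ at } z=r.$$

This follows from (A3) and the inequality $1-\cos nt\le n^2(1-\cos t)$. The minimum is positive when $r<1+\varepsilon$, and Cauchy's estimate then gives (1).

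Section 3 proves this positivity lemma. Section 4 deduces Theorem 1.1, using three drift estimates verified in a short Appendix. Section 5 treats reversible chains. Sections 6 and 7 compare the results with earlier work and identify the ingredients taken from it.

**2. Formulas for $\rho$ and $M$.** Condition (A3) makes $C$ nonempty, so $\tilde\beta\le1\le K$ and $\nu(V)\le K/\tilde\beta$. Put $\widetilde K=K/\tilde\beta$. Any other known upper bound on $\nu(C)+\int_{S\setminus C}V\,d\nu$ may be used as $\widetilde K$ instead. As in [1], let

$$\alpha_1=1+\frac{\log[(K-\tilde\beta)/(1-\tilde\beta)]}{\log\lambda^{-1}},\qquad \alpha_2=1+\frac{\log\widetilde K}{\log\lambda^{-1}}.$$

In the atomic case $\tilde\beta=1$, set $\alpha_1=1$. Define

$$D(r)=1-(1-\tilde\beta)r^{\alpha_1},\qquad L(r)=\frac{\tilde\beta r^{\alpha_2}}{D(r)},\qquad \Lambda(r)=\frac{r(K-r\lambda)}{(1-r\lambda)D(r)}.$$

Call $r$ *admissible* if $1<r\le\lambda^{-1}$ and $D(r)>0$. Since $D$ is nonincreasing and $D(1)=\tilde\beta$, the admissible numbers form a nonempty interval, on which $L(r)\ge r$. Its endpoints are $1$ and

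$$R_0=\min\big(\lambda^{-1},(1-\tilde\beta)^{-1/\alpha_1}\big),$$

read as $\lambda^{-1}$ when $\tilde\beta=1$.

2.1. *Formulas for Theorem* 1.1. Fix any admissible $R$, and put

$$N=\frac{L(R)-1}{R-1},\qquad \eta(r)=\frac{4N}{e^2\beta}\,\frac{r-1}{r\log^2(R/r)}\quad(1<r<R).$$

The function $\eta$ increases strictly from $0$ to $\infty$. Define $\rho$ and $M$ by

$$\eta(\rho^{-1})=1,\qquad M=\frac{2\Lambda(\gamma^{-1})}{(1-\gamma)\,[1-\eta(\gamma^{-1})]}.$$

The theorem holds for every admissible $R$. One may take $R=\sqrt{R_0}$, for example, or optimize over $R$.

2.2. *Formulas for Theorem* 1.2. Let $R_2=\sup\{r\in(1,R_0):L(r)<1+2\beta r\}$. This exceeds $1$ because $L(1)=1$. Take

$$\rho=R_2^{-1},\qquad M=\Lambda(\gamma^{-1})\,[1+\gamma^{-1}L(\gamma^{-1})].$$

2.3. *Formulas for Theorem* 1.3. Take $\rho=R_0^{-1}$, and $M$ as in Section 2.2.

**3. Kendall's theorem by positivity.** Let $(b_n)_{n\ge1}$ be a probability distribution, with tails $c_n=\sum_{k>n}b_k$. Write $b(z)=\sum_{n\ge1}b_nz^n$ and $c(z)=\sum_{n\ge0}c_nz^n$. If $b(R)<\infty$ for some $R>1$, then exchanging the order of summation gives

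$$1-b(z)=(1-z)c(z),\qquad |z|\le R. \tag{2}$$

LEMMA 3.1. *Suppose that $b_1\ge\beta>0$ and $c(R)\le N<\infty$. Let $1<r<R$ and*

$$\varepsilon=\frac{e^2\beta r\log^2(R/r)}{4N},\qquad F(z)=(1+\varepsilon-z)c(z).$$

*Then $\Re F(z)\ge F(r)$ for $|z|\le r$.*

PROOF. For $a>0$ we have $\max_{y\ge0}y^2e^{-ay}=4/(ea)^2$. Hence

$$\sum_{n\ge1} n^2c_nr^n\le c(R)\max_{n\ge1} n^2(r/R)^n\le\frac{4N}{e^2\log^2(R/r)}=\frac{\beta r}{\varepsilon}.$$

By (2), $F=1-b+\varepsilon c$. Since $0\le1-\cos nt\le n^2(1-\cos t)$,

$$\Re F(re^{it})-F(r)=\sum_{n\ge1}(b_n-\varepsilon c_n)r^n(1-\cos nt)\ge(1-\cos t)\Big(\beta r-\varepsilon\sum_{n\ge1}n^2c_nr^n\Big)\ge0.$$

The minimum principle for harmonic functions extends the inequality to the disc. $\square$

If $r-1<\varepsilon$, then $F(r)>0$, so $z=1$ is the only pole of the renewal generating function $1/(1-b(z))$ in $|z|\le r$. This is a quantitative Kendall theorem, although we shall use the lemma directly.

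**4. Proof of Theorem 1.1.** Put $s=\tilde\beta\mathbb 1_C$, and define

$$Qg=Pg-\nu(g)s,\qquad G_z=\sum_{n\ge0}z^nQ^n.$$

By (A1), $Q$ is a nonnegative kernel, and $Q1=1-s$. By (A2), $QV\le PV\le KV$. Each part of the next proposition comes from telescoping one pointwise inequality; see the Appendix.

PROPOSITION 4.1. *Assume* (A1)–(A3), *and let $r$ be admissible.*

(i) *We have $G_1s=1$, $\;G_r\mathbb 1_C\le V/D(r)$ and $r\nu(G_rs)\le L(r)$.*

(ii) *If $r<\lambda^{-1}$, then $r^nQ^nV\le\Lambda(r)V$ for all $n\ge0$.*

(iii) *If $r<\lambda^{-1}$, then $\nu(G_rV)\le\Lambda(r)D(r)\,\nu(G_r\mathbb 1_C)$.*

Let $b_n=\nu(Q^{n-1}s)$, so that $b(z)=z\nu(G_zs)$. By (i), this is a probability distribution with tails $c_n=\nu(Q^n1)$. Also $b(R)\le L(R)$, so $c(R)\le N$ by (2). Condition (A3) says that $b_1\ge\beta$. Define a probability measure by

$$\pi(g)=\nu(G_1g)/c(1).$$

By (i) and (iii), $\pi(V)<\infty$.

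4.1. *The generating function.* Fix $x\in S$ and $|g|\le V$. For $|z|<1/K$, the operators $zP$ and $zQ$ are strict contractions in the norm $\sup|f|/V$. The function $f=\sum_nz^nP^ng$ satisfies $f=g+zQf+z\nu(f)s$. Solving for $f$ and then applying $\nu$ gives

$$f=G_zg+z\nu(f)G_zs,\qquad \nu(f)=\frac{\nu(G_zg)}{1-b(z)}. \tag{3}$$

Therefore, for small $z$,

$$\sum_{n\ge0}[P^ng(x)-Q^ng(x)]z^n=\frac{\Psi(z)}{1-b(z)},\qquad \Psi(z)=zG_zs(x)\,\nu(G_zg). \tag{4}$$

Write $\Psi(z)=\sum_n\psi_nz^n$. For $1<r<R_0$, parts (i) and (iii) give

$$\Psi(1)=c(1)\pi(g),\qquad \sum_{n\ge0}|\psi_n|r^n\le r\tilde\beta\,G_r\mathbb 1_C(x)\,\nu(G_rV)\le\Lambda(r)b(r)V(x). \tag{5}$$

4.2. *The estimate.* Let $r=\gamma^{-1}$, so that $1<r<R$ and $\eta=\eta(r)<1$. Take $\varepsilon$ and $F$ from Lemma 3.1. Then $r-1=\eta\varepsilon<\varepsilon$, so $|F|\ge F(r)>0$ on $|z|\le r$.

Write $\Psi(z)/F(z)=\sum_n\phi_nz^n$. Since $b_n\le c_{n-1}$, we have $b(r)\le rc(r)$. Cauchy's estimate and (5) now give

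$$|\phi_n|\le\frac{r\Lambda(r)V(x)}{1+\varepsilon-r}\,r^{-n},\qquad \varepsilon\sum_{n\ge0}\phi_n=\frac{\varepsilon\Psi(1)}{F(1)}=\pi(g).$$

By (2),

$$\frac{\Psi(z)}{1-b(z)}=\Big(1+\frac{\varepsilon}{1-z}\Big)\frac{\Psi(z)}{F(z)}.$$

Comparing coefficients in (4) and subtracting $\pi(g)$, we get

$$P^ng(x)-\pi(g)=Q^ng(x)+\phi_n-\varepsilon\sum_{k>n}\phi_k.$$

Use Proposition 4.1(ii) for the first term, and sum a geometric series for the last. This yields

$$|P^ng(x)-\pi(g)|\le\Lambda(r)\Big(1+\frac r{r-1}\cdot\frac{1+\eta}{1-\eta}\Big)V(x)r^{-n}\le\frac{2r\Lambda(r)}{(r-1)(1-\eta)}V(x)r^{-n},$$

which is (1).

In particular, $P^ng\to\pi(g)$ pointwise for every bounded measurable $g$. Applying this to $Pg$ shows that $\pi(Pg)=\pi(g)$, so $\pi$ is stationary. If $\pi'$ is any stationary probability measure, bounded convergence gives $\pi'(g)=\pi'(P^ng)\to\pi(g)$, so $\pi'=\pi$. $\square$

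**5. Proof of Theorems 1.2 and 1.3.** We keep (3)–(5) and, following [1], bring in the spectral theorem. Let $\rho$ be as in Section 2.2 or 2.3, and write $1/(1-b(z))=\sum_{n\ge0}u_nz^n$. Taking $g=s$ in (3) shows that $u_n=\nu(P^{n-1}s)$ for $n\ge1$. Hence $u_n\to u_\infty:=\pi(s)=1/c(1)$.

Since $\nu\le c(1)\pi$, the density $h=d\nu/d\pi$ satisfies $\pi(h^2)\le c(1)$. Also $\pi(s^2)\le1/c(1)$. The spectral theorem therefore gives a real signed measure $\mu$ on $[-1,1]$, of total variation at most $1$, such that

$$u_n=\pi(hP^{n-1}s)=\int t^{n-1}\mu(dt),\qquad n\ge1.$$

Its transform $m(w)=\int(w-t)^{-1}\mu(dt)$ satisfies

$$[1-b(1/w)]\,m(w)=b(1/w)$$

for large $|w|$. By analytic continuation this holds throughout $\{\Im w>0,\ |w|>\rho\}$.

We use a standard consequence of the Stieltjes inversion formula: if $m$ extends continuously from the upper half-plane to an open real interval, with real values there, then $|\mu|$ gives that interval no mass. Thus $\mu$ vanishes near every real $t$ with $|t|>\rho$ and $b(1/t)\ne1$.

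For $t>\rho$, monotonicity shows that $b(1/t)=1$ only at $t=1$. In Theorem 1.3, $\mu$ has no mass on the negative axis. In Theorem 1.2, the function $b(y)-2\beta y$ is convex on $[1,R_2)$. It is less than $1$ at $y=1$ and, since $b\le L$, at points arbitrarily close to $R_2$. Hence

$$b(-y)\le b(y)-2\beta y<1,\qquad 1\le y<R_2.$$

In both cases $\mu$ is carried by $[-\rho,\rho]\cup\{1\}$. It follows that $u_\infty=\mu(\{1\})$ and $|u_n-u_\infty|\le\rho^{n-1}$ for $n\ge1$.

Let $r=\gamma^{-1}$, and set $u_n=0$ for $n<0$. Then $|u_n-u_\infty|\le r^{1-n}$ for every integer $n$. By (4) and (5),

$$P^ng(x)-\pi(g)=Q^ng(x)+\sum_{k\ge0}\psi_k(u_{n-k}-u_\infty).$$

By Proposition 4.1 and (5), the right side has modulus at most $\Lambda(r)[1+rL(r)]V(x)r^{-n}$. $\square$

**6. Relationship to existing results.**

6.1. *Baxendale's constants.* Use the same $\alpha_2$ and $R$ as in [1], Section 2.1. In the atomic case this means $\widetilde K=K$ and $R=\lambda^{-1}$. Otherwise $R$ is the optimizer denoted there by $\widetilde R$.

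In our notation, equation (4) of [1] defines its rate $\rho_B$ by $\eta(\rho_B^{-1})=1/2$. Since $\eta(\rho^{-1})=1$, we have $\rho<\rho_B$.

Now let $\rho_B<\gamma<1$, $r=\gamma^{-1}$ and $\eta=\eta(r)<1/2$. The constant $K_1$ of [1] satisfies

$$K_1=\frac{2-2\eta+2(\log N)/(\beta\log(R/r))}{(r-1)(1-2\eta)}\ge\frac2{(r-1)(1-\eta)},$$

because $N\ge1$ and $(1-\eta)^2\ge1-2\eta$. So our $M$ is at most $r\Lambda(r)K_1$. The prefactor in [1], equation (5) or (6), is a sum of nonnegative terms, one of which is

$$rK\Lambda(r)K_1\quad\text{(atomic case)},\qquad rKL(r)\Lambda(r)K_1\quad\text{(nonatomic case)}. \tag{6}$$

This term alone is at least our $M$.

In Theorems 1.2 and 1.3 our rates equal those of [1]. The two cases in its definition of $R_2$ reduce to our single formula because $L$ is convex. Its prefactor is obtained by replacing $K_1$ with a constant $K_2\ge1$, while ours is $\Lambda(r)+rL(r)\Lambda(r)$.

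In the atomic case, $K_2\ge1+r$ and $L(r)\le rK$, so the term (6), with $K_2$ for $K_1$, again suffices. In the nonatomic case that term is at least $rL(r)\Lambda(r)$, and the next term in Baxendale's sum is at least $L(r)\Lambda(r)\ge\Lambda(r)$. Thus Theorems 1.1–1.3 of [1] all follow with their original constants.

6.2. *Renewal and operator methods.* The proof of [1], Theorem 3.2, starts from the positivity of $\Re[(1-z)c(z)]$ on the unit disc. To pass beyond that disc, it combines separate radial and angular perturbation bounds, and controls the resulting ratio by Hölder's inequality. Lemma 3.1 replaces these steps by moving the zero of the linear factor from $1$ to $1+\varepsilon$. Proposition 4.1 and identity (4) replace the split chain, Propositions 4.1–4.4 and Lemmas A.1–A.2 of [1]. Bednorz [2] estimates $|c|$ arc by arc, with $\pi(C)$ as an additional parameter. We do not claim to improve on his constants.

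Several ingredients of our proof are known.

- The kernel $Q$, the formula for $\pi$ and the rank-one identity (3) go back to Nummelin [14]. Identity (4) is the algebraic form of the first-entrance–last-exit decomposition.
- The telescoping argument is the usual comparison theorem of [11]. The constants $\alpha_1$ and $R_0$ come from Roberts and Tweedie [15].
- Hervé and Ledoux [6, 7] also study geometric ergodicity by operator methods. In [7] they use $Q$ and a fractional power of $V$, and describe the rate through the roots of $b(z)=1$. Their explicit prefactor takes information on those roots as an input.
- Multiplication by a linear factor is the classical device of the Eneström–Kakeya theorem; see [10]. For $F$, that argument would require $b_n\ge\varepsilon c_n$ for every $n\ge1$. Renewal rates under hazard rate conditions appear in [3]. Lemma 3.1 needs a lower bound only on $b_1$.
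- Multipliers that produce a positive real part are also familiar in numerical stability theory [13].
- In Section 5, the spectral representation and the bound on $b(-y)$ are from [1], which credits Meyn with the positive case. Stieltjes inversion removes the second pass through the convergence theorem made there. Jerison [8] gives a probabilistic treatment of reversible positive chains.

6.3. *Coupling methods.* To apply [5] under (A1)–(A3), one can pass to a power $P^m$ for which a large sublevel set of $V$ is small. The direct way to do this aligns different arrival times at $C$ by repeated use of (A3). It costs a power of $\beta$ whose exponent grows with $m$, and a factor of this kind also appears in [4]. The rate in Section 2.1 avoids this loss. In the atomic case, with $R=\lambda^{-1}$ and with $\beta$ and $K>1$ fixed, it satisfies

$$1-\rho\sim\frac{e^2\beta}{4(K-1)}(1-\lambda)^3\qquad\text{as }\lambda\to1.$$

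This is twice the corresponding asymptotic value in [1], where the exponent $3$ is shown to be optimal.

**7. Numerical example.** Consider the walk on $\{0,1,2,\ldots\}$ that moves up with probability $q=1-p<1/2$ and otherwise moves down, or stays put if it is at $0$. As in [1], Section 8.1, take $C=\{0\}$ and $V(i)=(p/q)^{i/2}$. Then $\lambda=2\sqrt{pq}$, $K=p+\sqrt{pq}$, $\beta=p$ and $\tilde\beta=1$. Table 1 gives the values of $\rho$, using $R=\lambda^{-1}$. Only the last row uses reversibility.

TABLE 1

| | $p=2/3$ | $p=0.9$ |
|---|---|---|
| [1], Theorem 1.1 | 0.9994 | 0.9060 |
| Theorem 1.1 | 0.9988 | 0.8581 |
| Theorem 1.2 | 0.9428 | 0.6000 |

## APPENDIX

PROOF OF PROPOSITION 4.1. Suppose that $f,h,U$ are nonnegative measurable functions, that $U/V$ is bounded, and that $f+rQU\le U+h$. Apply $r^kQ^k$ and sum over $k<n$ to get

$$\sum_{k<n}r^kQ^kf+r^nQ^nU\le U+G_rh. \tag{7}$$

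The cancelled terms are finite because $QV\le KV$. Write $D=D(r)\in(0,1]$.

(i) Choose $\theta\in(0,1]$ with $r=\lambda^{-\theta}$. Let $W=1$ on $C$ and $W=V^\theta$ off $C$. Off $C$, Jensen's inequality gives $rQW\le r(\lambda V)^\theta=W$. For $x\in C$, the measure $Q(x,\cdot)$ has mass $1-\tilde\beta$, and $QV(x)\le K-\tilde\beta$. So Jensen's inequality gives

$$rQW(x)\le r(1-\tilde\beta)\Big(\frac{K-\tilde\beta}{1-\tilde\beta}\Big)^\theta=1-D.$$

If $\tilde\beta=1$, then simply $rQW(x)=0=1-D$. Thus

$$D\mathbb 1_C+rQW\le W.$$

By (7), $G_r\mathbb 1_C\le W/D\le V/D$. Since $\nu(W)\le\widetilde K^\theta=r^{\alpha_2-1}$, we get $r\nu(G_rs)\le L(r)$. Also by (7), $Q^n1\le r^{-n}W\to0$, so $\sum_{k<n}Q^ks=1-Q^n1\to1$.

(ii) Put $J=D\Lambda(r)=r(K-r\lambda)/(1-r\lambda)$. Then $J\ge rK$, so (A2) gives

$$rQV\le V+(J-1)\mathbb 1_C.$$

By (7) and (i), $r^nQ^nV\le V+(J-1)V/D\le JV/D$.

(iii) Put $U=(V-1)/(1-r\lambda)$. Then

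$$V+rPU-U=\frac{r(PV-\lambda V)-(r-1)}{1-r\lambda}\le J\mathbb 1_C.$$

Indeed, the numerator is negative off $C$, and on $C$ it is at most $r(K-\lambda)-r\lambda(r-1)=r(K-r\lambda)$. Substitute $PU=QU+\nu(U)s$ and apply (7) to obtain

$$G_rV+r\nu(U)G_rs\le U+JG_r\mathbb 1_C.$$

Here $rG_rs\ge G_1s=1$. Integrating against $\nu$ and cancelling the finite quantity $\nu(U)$ gives (iii). $\square$

## REFERENCES

[1] BAXENDALE, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15** 700–738.

[2] BEDNORZ, W. (2013). The Kendall theorem and its application to the geometric ergodicity of Markov chains. *Appl. Math. (Warsaw)* **40** 129–165.

[3] BERENHAUT, K. S. and LUND, R. (2001). Geometric renewal convergence rates from hazard rates. *J. Appl. Probab.* **38** 180–194.

[4] DUPRE, C. (2023). Yet another quantitative Harris theorem. arXiv:2303.04239.

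[5] HAIRER, M. and MATTINGLY, J. C. (2008). Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.

[6] HERVÉ, L. and LEDOUX, J. (2020). $V$-geometrical ergodicity of Markov kernels via finite-rank approximations. *Electron. Commun. Probab.* **25**, no. 23, 1–12.

[7] HERVÉ, L. and LEDOUX, J. (2024). Explicit bounds for spectral theory of geometrically ergodic Markov kernels and applications. *Bernoulli* **30** 581–609.

[8] JERISON, D. C. (2019). Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

[9] KENDALL, D. G. (1959). Unitary dilations of Markov transition operators, and the corresponding integral representations for transition-probability matrices. In *Probability and Statistics* (U. Grenander, ed.) 139–161. Almqvist and Wiksell, Stockholm.

[10] MELMAN, A. (2017). A unifying framework for generalizations of the Eneström–Kakeya theorem. arXiv:1711.09517.

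[11] MEYN, S. P. and TWEEDIE, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

[12] MEYN, S. P. and TWEEDIE, R. L. (1994). Computable bounds for geometric convergence rates of Markov chains. *Ann. Appl. Probab.* **4** 981–1011.

[13] NEVANLINNA, O. and ODEH, F. (1981). Multiplier techniques for linear multistep methods. *Numer. Funct. Anal. Optim.* **3** 377–423.

[14] NUMMELIN, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators.* Cambridge Univ. Press.

[15] ROBERTS, G. O. and TWEEDIE, R. L. (1999). Bounds on regeneration times and convergence rates for Markov chains. *Stochastic Process. Appl.* **80** 211–229.

[16] ROSENTHAL, J. S. (1995). Minorization conditions and convergence rates for Markov chain Monte Carlo. *J. Amer. Statist. Assoc.* **90** 558–566.
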